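# Convexity Defines Multiplication: Łukasiewicz Modal Probabilistic Logics over Credal Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Łukasiewicz modal probabilistic logic, the worlds accessible from a state determine a set of probability measures. We ask what happens when these sets are required to be convex, as is customary in imprecise probability. Lower and upper probabilities are unaffected, but the purely additive language acquires multiplication. With auxiliary variables, its formulas of modal depth one define exactly the closed subsets of the unit cube that are semialgebraic over $\mathbb Q$. Its finitary local consequence problem is polynomial-time equivalent to the first-order theory of the real field, already with one modality and two propositional variables. With one variable, the problem is $\mathsf{AEXP(poly)}$-complete. If product is added to the language, modal depth $d\ge1$ gives a problem complete for the level $\Pi_{2d}\mathbb R$ of the real hierarchy. The complexity results with product extend to product implication when the convex sets are finitely generated.

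## 1 Introduction

Many-valued probabilistic logics take the probability of an event $\alpha$ as the truth degree of a formula $\mathsf{Pr}(\alpha)$ [10]. Their modal extensions [5, 14, 15, 17] also describe uncertainty about the probability measure itself. Each world carries a measure, so the accessible worlds provide a set of measures. The formulas $\Box\mathsf{Pr}(\alpha)$ and $\Diamond\mathsf{Pr}(\alpha)$ then evaluate to the lower and upper probabilities of $\alpha$. Kozhemiachenko and Sedlár [14] develop this reading for a modal extension of $\mathrm{Ł}\Pi\frac12$. They state $\mathsf{PSPACE}$ bounds for the full language over finitely branching frames and for its additive fragment over all frames.

In the theory of imprecise probability, a set of measures is usually assumed to be convex and is then called a *credal set* [16, 22]. The assumption is harmless for lower and upper probabilities, which do not change when a set is replaced by its convex hull. In the logic of [14], however, $\Box$ applies to arbitrary formulas. This suggests a question that, to our knowledge, has not been considered: *what is the logic of the frames in which every set of accessible measures is convex?*

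We give two answers. The first concerns expressivity. Although the additive connectives are piecewise linear, convexity lets them define multiplication. The constraints that additive formulas can impose on probabilities are exactly the closed semialgebraic ones over $\mathbb Q$ (Theorem 1). For instance, there is a satisfiable additive formula that forces $\mathsf{Pr}(p)=1/\sqrt2$.

The second answer concerns the complexity of finitary local consequence (Theorems 2–4). In the table, $\mathsf Q\mathbb R$ is the class of problems reducible to the first-order theory of the real field. Each entry is a completeness result unless it says otherwise.

| Language | Frames | One variable | Two or more variables | Fixed depth $d\ge1$, any number of variables |
|---|---|---|---|---|
| additive | credal | $\mathsf{AEXP(poly)}$ | $\mathsf Q\mathbb R$ | $\Pi_{2d-1}\mathbb R$-hard, in $\Pi_{2d}\mathbb R$ |
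| with product | credal | $\mathsf Q\mathbb R$ | $\mathsf Q\mathbb R$ | $\Pi_{2d}\mathbb R$ |
| full | finitely generated credal | $\mathsf Q\mathbb R$ | $\mathsf Q\mathbb R$ | $\Pi_{2d}\mathbb R$ |

Thus additive reasoning about one event is as hard as the theory of real addition, and additive reasoning about two events is as hard as the theory of the real field. The last column gives a complete problem for every even level of the real hierarchy, where few are known above the second level [19]. None of our proofs uses the complexity bounds of [14].

Sections 2 and 3 introduce the frames and the languages. Section 4 shows how to multiply and determines the definable sets. Section 5 proves the complexity results, and Section 6 lists the cases that we leave open.

## 2 Credal frames

Fix a non-empty, at most countable set $\mathsf A$ of modal indices.

**Definition 1 (Credal frames).** A *probabilistic frame* [14] is a tuple $\langle W,R,S,\mu\rangle$. Here $W\neq\varnothing$, each $R_a$ ($a\in\mathsf A$) is a binary relation on $W$, $S$ is a Boolean subalgebra of $2^W$, and each $\mu_w$ ($w\in W$) is a finitely additive probability measure on $S$. Put
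$$\mathcal C_a(w)=\{\mu_v\mid wR_av\}.$$
The frame is *credal* if every $\mathcal C_a(w)$ is convex. It is *finitely generated* (f.g.) if every $\mathcal C_a(w)$ is the convex hull of a finite set. The empty set is allowed in both cases.

A convex set with two elements is infinite, so finite generation takes over the role that finite branching plays in [14].

**Example 1.** In the warehouse scenario of [14], a robot succeeds with probability $0.8$ if the light is on and $0.2$ if it is off. An agent who knows nothing about the light considers two measures. If the agent also admits every possible chance of the light being on, she considers all mixtures of these measures. The resulting set is finitely generated, and the lower and upper probabilities of success are still $0.2$ and $0.8$.

**Remark 1.** The logics of Halpern and Pucella [12] and Marchioni [18] access a set of measures only through its upper probability, so they cannot detect convexity. Mio's real-valued modal logics [20] are likewise invariant under taking convex hulls. The closest precedent for our results that we know comes from spatial reasoning. Davis, Gotts and Cohn [6] show that topological constraints on plane regions, together with a convexity predicate, encode systems of polynomial constraints. Their variables denote regions, whereas our language has no convexity predicate and sees a convex set only through infima of truth values.

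## 3 Modal probabilistic logic over credal frames

**Definition 2 (Languages).** The language $\mathcal L$ is generated by
$$\phi::=\mathsf{Pr}(\alpha)\mid c\mid\neg\phi\mid\phi\to\phi\mid\phi\bullet\phi\mid\phi\to_\Pi\phi\mid\Box_a\phi,$$
where $\alpha$ is a Boolean formula and $c\in[0,1]$ is a rational number written in binary. The fragment $\mathcal L_\bullet$ omits $\to_\Pi$. The *additive* fragment $\mathcal L_{\mathsf{add}}$ omits both $\to_\Pi$ and $\bullet$. The *depth* of a formula is its maximal nesting of boxes.

**Definition 3 (Semantics).** A *model* is a frame with a valuation $E$ of the propositional variables in $S$. We set
$$\mathcal I(\mathsf{Pr}(\alpha),w)=\mu_w(E(\alpha)),\qquad \mathcal I(\Box_a\phi,w)=\inf\{\mathcal I(\phi,v)\mid wR_av\},$$
with $\inf\varnothing=1$. Constants denote themselves, $\neg x=1-x$, $x\to y=\min(1,1-x+y)$ and $x\bullet y=xy$. The value of $x\to_\Pi y$ is $1$ if $x\le y$ and $y/x$ otherwise.

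A formula *holds* at $w$ if its value there is $1$. Relative to a class of frames, $\Gamma\models\chi$ means that $\chi$ holds at every world of every model at which all members of $\Gamma$ hold. The set $\Gamma$ is always finite.

We use the usual abbreviations $\Diamond_a=\neg\Box_a\neg$, $\oplus$, $\odot$, $\vee$ and $\leftrightarrow$. The last four denote $\min(1,x+y)$, $\max(0,x+y-1)$, $\max(x,y)$ and $1-|x-y|$. Thus $\phi\odot\psi$ holds iff both arguments hold, and $\phi\vee\psi$ holds iff one does. The definition $\phi\vee\psi=(\phi\to\psi)\to\psi$ repeats an argument. We always repeat the one with fewer leaves, so a combination of formulas by $\odot$ and $\vee$ expands at most quadratically. When only one modality is used, we omit its index.

**Example 2.** Let $U=\mathsf{Pr}(u)$. Over credal frames, $\Diamond U,\Diamond\neg U\models\Diamond(U\leftrightarrow\frac12)$, because the values of $U$ at the successors form an interval. The entailment fails over arbitrary frames.

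**Convention 1 (Building models).** Each argument below involves finitely many propositional variables. As with the sample-independent models of [14], we may take all measures to live on the finite set $\Omega$ of their Boolean valuations. Indeed, pushing measures forward to $\Omega$ is affine and preserves truth values. Conversely, we can adjoin the points of $\Omega$ as new worlds, each seeing only itself, and take $S=2^W$. Both operations preserve the two frame classes.

We repeatedly form a disjoint union of f.g. models and add a fresh root. The result is f.g. whenever the measures of the root's $a$-successors form a polytope for each $a$. In particular, any world has a fresh copy with the same successors, hence the same values of all formulas $\Box_a\psi$, and with any prescribed measure.

## 4 Expressivity

Multiplication comes from the classical construction by similar triangles. We need a version that refers only to a closed piecewise linear set.

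**Lemma 1.** *Let $x,y,z\in[0,1]$ and $D(y,z)=\{(s,t)\mid |t-z|\le|s-y|\}$. The segment from $(0,0)$ to $(1,x)$ lies in $D(y,z)$ iff $z=xy$.*

*Proof.* The segment contains $(y,xy)$, which belongs to $D(y,z)$ only if $z=xy$. Conversely, $|sx-xy|\le|s-y|$ for all $s$. ∎

A *condition* $\theta(\bar x)$ is an expression built from real variables and rational constants in $[0,1]$ using $\neg$, $\to$ and $\bullet$. It is *true* at a point of the unit cube if its value there is $1$, and it is *additive* if $\bullet$ does not occur in it. Quantifiers applied to conditions range over $[0,1]$. By compactness, anything obtained from conditions by conjunction, disjunction and such quantifiers defines a closed set.

Every non-strict polynomial inequality with rational coefficients can be written as a condition. Scale it so that the absolute values of the coefficients sum to at most $1$, move the negative terms to the other side, and use $\bullet$, $\oplus$ and $\to$.

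By naming each product and its two arguments, we can put any condition into the equivalent form
$$\exists\bar y\,\Big(\theta_0(\bar x,\bar y)\wedge\bigwedge_{k=1}^m c_k=a_kb_k\Big)\tag{1}$$
in polynomial time. Here $\theta_0$ is additive, $m\ge1$, and $a_k,b_k,c_k$ are among the variables $\bar y$.

**Definition 4 (Representation).** Let $\bar X$ be a tuple of additive formulas of depth $0$, and write $\bar X(\nu)$ for its value under a measure $\nu$. A formula $\psi$ *represents* a property $\Theta(\bar x)$ *via* $\bar X$ if:

- (a) whenever $\psi$ holds at a world $w$ of a credal model, $\Theta(\bar X(\mu_w))$ is true;
- (b) whenever $\Theta(\bar X(\nu))$ is true, $\psi$ holds at some world with measure $\nu$ in some f.g. model.

We use two auxiliary formulas:
$$\mathsf{Const}(\bar X)=\bigodot_i(\Diamond X_i\to\Box X_i),\qquad \mathsf{Copy}(\bar X)=\bigodot_i\big((X_i\to\Box X_i)\odot(\Diamond X_i\to X_i)\big).$$
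The first holds iff $\bar X$ has the same value at all successors. The second holds iff every successor gives $\bar X$ its current value.

**Lemma 2.** *Given a condition $\theta(\bar x,\bar y)$ and a tuple $\bar X$, one can compute in polynomial time an additive formula of depth $1$ that represents $\exists\bar y\,\theta$ via $\bar X$.*

*Proof.* After enlarging $\bar y$, we may assume that $\exists\bar y\,\theta$ has the form (1). Take fresh propositional variables and put $Y_i=\mathsf{Pr}(q_i)$, $U=\mathsf{Pr}(u)$ and $V_k=\mathsf{Pr}(v_k)$. Let $A_k,B_k,C_k$ be the members of $\bar Y$ corresponding to $a_k,b_k,c_k$. Define
$$\mathsf{Mul}_k=\Diamond(\neg U\odot\neg V_k)\odot\Diamond\big(U\odot(V_k\leftrightarrow A_k)\big)\odot\Box\big((U\leftrightarrow B_k)\to(V_k\leftrightarrow C_k)\big),$$
$$\psi=\mathsf{Copy}(\bar X)\odot\mathsf{Const}(\bar Y)\odot\Box\theta_0(\bar X,\bar Y)\odot\bigodot_k\mathsf{Mul}_k.$$

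For (a), let $\psi$ hold at $w$. Then $w$ has successors. At all of them $\bar X$ has the value $\bar x=\bar X(\mu_w)$ and $\bar Y$ has a common value $\bar y$, and $\theta_0(\bar x,\bar y)$ is true.

Let $K$ be the set of values of $(U,V_k)$ at the successors. It is an affine image of $\mathcal C(w)$, so it is convex. The first two conjuncts of $\mathsf{Mul}_k$ put $(0,0)$ and $(1,a_k)$ in the closure of $K$. The third puts $K$, and hence its closure, inside $D(b_k,c_k)$. Lemma 1 gives $c_k=a_kb_k$.

For (b), choose a witness $\bar y$. Take measures $\nu_0,\nu_1$ that agree with $\nu$ on all events in the variables of $\bar X$ and give each $q_i$ probability $y_i$. We further require
$$\nu_0(u)=\nu_0(v_k)=0,\qquad \nu_1(u)=1,\qquad\nu_1(v_k)=a_k.$$
Such measures are obtained by making the fresh variables independent. Give a root with measure $\nu$ one successor $w_t$ with measure $(1-t)\nu_0+t\nu_1$ for each $t\in[0,1]$. At $w_t$ the pair $(U,V_k)$ has the value $(t,ta_k)$, so $\psi$ holds at the root by Lemma 1. ∎

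The *$n$-spectrum* of $\phi$ is the set of values of $(\mathsf{Pr}(p_1),\dots,\mathsf{Pr}(p_n))$ at those worlds of credal models where $\phi$ holds. The formula may contain other variables as well.

**Theorem 1.** *For $Z\subseteq[0,1]^n$, the following are equivalent.*

1. *$Z$ is closed and semialgebraic over $\mathbb Q$.*
2. *$Z$ is the $n$-spectrum of an additive formula of depth $1$.*
3. *$Z$ is the $n$-spectrum of an $\mathcal L_\bullet$-formula.*

*Proof.* Assume 1. Apply the finiteness theorem [3, Theorem 2.7.2] over the field of real algebraic numbers. It shows that $Z$ is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$, where the polynomials $g_i$ have real algebraic coefficients.

Scale and rearrange the inequalities as above, and replace each coefficient by a new variable. Determine the value of that variable by a rational polynomial equation and a closed rational isolating interval. Then $Z$ is defined by $\exists\bar y\,\theta$ for a condition $\theta$, and Lemma 2 with $X_i=\mathsf{Pr}(p_i)$ gives 2.

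Clearly 2 implies 3. The implication from 3 to 1 is proved at the end of Section 5. ∎

**Example 3.** Applied to $x\bullet x\leftrightarrow\frac12$, Lemma 2 yields an additive formula with spectrum $\{1/\sqrt2\}$. If the worlds $w_t$ in the proof are made to see one another, the formula holds at each of them. Irrational probabilities are therefore forced even in an $\mathsf{S5}$ model whose credal set has two extreme points. Over unrestricted frames, in contrast, a satisfiable additive formula has a finite model [9, 17]. On a fixed finite frame the constraints on the measures are piecewise linear, so they have a rational solution.

## 5 Decidability and complexity

All reductions are polynomial-time many-one reductions. The class $\mathsf Q\mathbb R$ consists of the problems reducible to the first-order theory of $(\mathbb R,+,\cdot,<)$ [19]. The classes $\Sigma_k\mathbb R$ and $\Pi_k\mathbb R$ are defined in the same way from prenex sentences with $k$ quantifier blocks, starting with $\exists$ and $\forall$ respectively [21]. The class $\mathsf{AEXP(poly)}$ is alternating exponential time with polynomially many alternations. Both $\mathsf Q\mathbb R$ and $\mathsf{AEXP(poly)}$ are closed under complement.

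**Theorem 2.** *Deciding $\Gamma\models\chi$ is $\mathsf Q\mathbb R$-complete for $\mathcal L_{\mathsf{add}}$ and $\mathcal L_\bullet$ over credal frames, and for $\mathcal L$ over f.g. frames. Hardness needs only one modality, together with two propositional variables for $\mathcal L_{\mathsf{add}}$ and one for the other two languages.*

**Theorem 3.** *For $\mathcal L_{\mathsf{add}}$ with one propositional variable, deciding $\Gamma\models\chi$ over credal frames is $\mathsf{AEXP(poly)}$-complete.*

**Theorem 4.** *Fix $d\ge1$ and consider formulas of depth at most $d$. Deciding $\Gamma\models\chi$ is $\Pi_{2d}\mathbb R$-complete for $\mathcal L_\bullet$ over credal frames and for $\mathcal L$ over f.g. frames. For $\mathcal L_{\mathsf{add}}$ over credal frames, it is $\Pi_{2d-1}\mathbb R$-hard and belongs to $\Pi_{2d}\mathbb R$.*

We use three known complexity results.

**Fact A** (Meijer et al. [19, Theorems 2 and 5]). Consider prenex sentences whose existential variables range over $[\frac12,2]$, whose universal variables range over $[\frac34,1]$, and whose matrix is a conjunction of equations $x=1$, $x+y=z$ and $xy=1$. Their truth problem is $\mathsf Q\mathbb R$-complete. With $2d$ blocks starting with $\forall$, it is $\Pi_{2d}\mathbb R$-complete. With $2d-1$ blocks starting with $\exists$, it is $\Sigma_{2d-1}\mathbb R$-complete.

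An affine change of each variable turns such a sentence into a quantified condition with the same prefix.

**Fact B** (Berman [2]). The theory of $(\mathbb R,+,<,0,1)$ belongs to $\mathsf{AEXP(poly)}$.

**Fact C** (see [13, Proposition 2.3 and Lemma 3.10]). Truth is $\mathsf{AEXP(poly)}$-complete for prenex sentences that quantify first over Boolean functions and then over Boolean variables, and whose matrix is a Boolean combination of variables and atoms $f(\bar b)$ with $\bar b$ a tuple of variables.

We start with the lower bounds. To save propositional variables, we store numbers at the ends of paths of different lengths. This adapts a familiar device from classical modal logic [11].

**Lemma 3.** *Let $\Theta$ be a sentence generated by*
$$\Theta::=\theta\mid\exists x\,\Theta\mid\forall x\,\Theta\mid(z=xy)\wedge\Theta,$$
*where $\theta$ is a condition. One can compute in polynomial time a formula $\Theta^*$ with one modality and variables $u,v$ such that:*

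- *if $\Theta^*$ holds somewhere in a credal model, then $\Theta$ is true;*
- *if $\Theta$ is true, then $\Theta^*$ holds somewhere in an f.g. model.*

*The variable $v$ occurs only if the last clause of the grammar is used. The formula belongs to $\mathcal L_\bullet$, and it is additive if $\theta$ is.*

*Proof.* Let the real variables be $x_1,\dots,x_n$, with $n\ge1$, each bound once. Put $U=\mathsf{Pr}(u)$, $V=\mathsf{Pr}(v)$ and
$$M=\Diamond^{n+1}1,\qquad H_i=\Diamond^i1\odot\Box^{i+1}0,\qquad X_i=\Diamond(H_i\odot\Diamond^iU).$$
The formulas $M$ and $H_i$ take only the values $0$ and $1$. Call a world *main* if $M$ holds there. The formula $\blacksquare\phi=\Box(M\to\phi)$ evaluates to the infimum of $\phi$ over the main successors.

For a subexpression of $\Theta$, let $J$ be the set of indices of the variables quantified before it, and put
$$\mathsf{Step}=\Box(U\to M)\odot\bigodot_{l\in J}\big((X_l\to\blacksquare X_l)\odot(\neg X_l\to\blacksquare\neg X_l)\big).$$
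This says that successors with $U>0$ are main, and that main successors preserve $X_l$ for $l\in J$. Define
$$\begin{aligned}
\theta^*&=\theta(\bar X),\qquad\qquad(\exists x_i\,\Theta)^*=\Theta^*,\\
(\forall x_i\,\Theta)^*&=\mathsf{Step}\odot\Diamond\neg U\odot\Diamond U\odot\blacksquare\big((X_i\leftrightarrow U)\odot\Theta^*\big),\\
((x_k=x_ix_j)\wedge\Theta)^*&=\mathsf{Step}\odot\Diamond(\neg U\odot\neg V)\odot\Diamond\big(U\odot(V\leftrightarrow X_i)\big)\\
&\qquad\odot\blacksquare\big(((U\leftrightarrow X_j)\to(V\leftrightarrow X_k))\odot\Theta^*\big).
\end{aligned}$$

We first show by induction that if the translation of a subexpression holds at a world $w$ of a credal model, then the subexpression is true at $x_l=\mathcal I(X_l,w)$, $l\in J$. The cases of $\theta$ and $\exists$ are immediate.

In the case of $\forall x_i\,\Theta$, convexity gives a successor with $U=t$ for every $t\in(0,1)$. It is main, so the induction hypothesis shows that $\Theta$ is true with $x_i=t$. Since $\Theta$ defines a closed set, this extends to $t=0$ and $t=1$.

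In the product case, let $K$ be the convex set of values of $(U,V)$ at the successors. The successors that nearly satisfy $U\odot(V\leftrightarrow X_i)$ are main. Hence the closure of $K$ contains $(1,x_i)$ as well as $(0,0)$, and so the segment between them. Points of $K$ with positive first coordinate come from main successors and lie in $D(x_j,x_k)$. Every point of the segment is a limit of such points, so Lemma 1 gives $x_k=x_ix_j$. The induction hypothesis at any main successor gives $\Theta$.

For the converse, we prove the following by induction. If a subexpression is true at $(x_l)_{l\in J}$ and $\nu$ is any measure, then its translation holds at a main world of an f.g. model that has measure $\nu$ and satisfies $X_l=x_l$ for $l\in J$. In the case of $\exists$, choose a witness and apply the induction hypothesis.

In the other cases, create a root $w$ with measure $\nu$. Let $\delta$ be the measure under which $u$ and $v$ are false. For each $l\le n$, attach a path $w\to c_0\to\dots\to c_l$. At $c_l$, the variable $u$ has probability $x_l$ if $l\in J$ and $0$ otherwise. The worlds $c_0,\dots,c_{l-1}$ carry $\delta$.

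The path for $l=n$ makes $w$ main. Any further successors of $w$ will be main, so $H_l$ holds at exactly one successor, the first world of the $l$-th path. Hence $X_l$ has the required value.

For $\theta$, add nothing further. In the two remaining cases, take a measure $\nu_1$ with $\nu_1(u)=1$ and, in the product case, $\nu_1(v)=x_i$. For each $t\in[0,1]$, add a main successor with measure $(1-t)\delta+t\nu_1$ supplied by the induction hypothesis. In the universal case we apply the hypothesis with $x_i=t$. Now $\mathcal C(w)$ is the segment from $\delta$ to $\nu_1$, and the translation holds at $w$. ∎

*Proof of hardness in Theorem 2.* By Lemma 3, $\Theta$ is false iff $\Theta^*\models0$, over either class of frames. For $\mathcal L_\bullet$ and $\mathcal L$, apply this to the quantified conditions from Fact A. For $\mathcal L_{\mathsf{add}}$, first replace the matrix by (1). ∎

*Proof of hardness in Theorem 3.* By Lemma 3, it suffices to reduce the problem in Fact C to the truth of quantified additive conditions. We may use conjunction and disjunction between quantifiers, since prenex form can be restored afterwards. Coding long bit strings by reals goes back to [2, 8], but here the coding must avoid strict inequalities and classical negation.

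The expression
$$\forall t\,\exists\bar r\,\Big(\big((t\le\tfrac12\wedge\bar r=\bar s)\vee(t\ge\tfrac12\wedge\bar r=\bar s')\big)\wedge\Theta(\bar r)\Big)\tag{2}$$
is equivalent to $\Theta(\bar s)\wedge\Theta(\bar s')$ and contains $\Theta$ only once. This is the abbreviation device of [8].

Let $T(x)=\min(1,3x,3-3x)$. Its graph is defined by an additive condition $P_0(x,y)$. Define $P_{j+1}(x,y)$ as $\exists z\,(P_j(x,z)\wedge P_j(z,y))$, shortened by (2). Then $P_j$ has size polynomial in $j$ and says that $y=T^{2^j}(x)$.

Identify a Boolean tuple $\bar b=(b_0,\dots,b_{k-1})$ with the number $b=\sum_jb_j2^j$. We express $y=T^b(x)$ by asserting that there are $y_0=x,y_1,\dots,y_k=y$ such that, for all $j<k$,
$$(b_j=0\wedge y_{j+1}=y_j)\vee(b_j=1\wedge P_j(y_j,y_{j+1})).$$

Put $I_0=[0,\frac13]$, $I_1=[\frac23,1]$, $I'_0=[0,\frac12]$ and $I'_1=[\frac12,1]$. Every $x\in[0,1]$ determines a $k$-ary Boolean function $F_x$, where $F_x(\bar b)=1$ iff $T^b(x)>\frac12$. For $e\in\{0,1\}$,
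$$T^b(x)\in I_e\ \Longrightarrow\ F_x(\bar b)=e\ \Longrightarrow\ T^b(x)\in I'_e.\tag{3}$$
Call $x$ a *code* if $T^b(x)\in I_0\cup I_1$ for all $b<2^k$. For codes, both implications in (3) are equivalences. Since $T$ maps each of $I_0$ and $I_1$ onto $[0,1]$, every $k$-ary Boolean function is $F_x$ for some code $x$.

Now take a sentence as in Fact C, with its matrix in negation normal form. Replace each quantifier over a function $f$ by the same quantifier over a real $x_f$. Express existential Boolean quantifiers using $b=0\vee b=1$, and universal ones using (2). Translate the literal $f(\bar b)=e$ as $T^b(x_f)\in I_e$ if $f$ is existential, and as $T^b(x_f)\in I'_e$ if $f$ is universal.

The winner of the original evaluation game can play the translated game by reading each opposing move $x$ as $F_x$ and answering with codes. If the existential player does so, (3) shows that true literals have true translations. If the universal player does so, (3) shows that false literals have false translations. Hence the two sentences have the same truth value. ∎

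When propositional variables are freely available, one modal step can handle two whole quantifier blocks.

**Lemma 4.** *Let $\Theta(\bar z,\bar y,\bar x)$ define a closed subset of a unit cube, with $\bar x$ of length $m\ge1$. Let $\bar Z$ be additive of depth $0$. For distinct variables $q_i,r_j$ not occurring in $\bar Z$, put $Y_i=\mathsf{Pr}(q_i)$ and $X_j=\mathsf{Pr}(r_j)\oplus\dots\oplus\mathsf{Pr}(r_j)$, with $m$ summands. Put*
$$N_0=\bigodot_l\neg\mathsf{Pr}(r_l),\qquad N_j=\mathsf{Pr}(r_j)\odot\bigodot_{l\ne j}\neg\mathsf{Pr}(r_l).$$
*If $\psi$ represents $\Theta$ via $(\bar Z,\bar Y,\bar X)$, then $\exists\bar y\,\forall\bar x\,\Theta$ is represented via $\bar Z$ by*
$$\mathsf{Copy}(\bar Z)\odot\mathsf{Const}(\bar Y)\odot\Box\psi\odot\bigodot_{j=0}^m\Diamond N_j.$$

*Proof.* For (a), note that $\bar Z$ keeps its value at all successors and that $\bar Y$ has a common value there. The values of $(\mathsf{Pr}(r_j))_j$ at the successors form a convex set. Its closure contains the origin and all unit vectors, and hence $[0,1/m]^m$. The values of $\bar X$ are therefore dense in $[0,1]^m$. All of them satisfy $\Theta$, which defines a closed set.

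For (b), choose a witness $\bar y$. For $0\le j\le m$, let $\nu_j$ agree with $\nu$ on all events in the variables of $\bar Z$, give $\bar Y$ the value $\bar y$, and give $N_j$ the value $1$. For every $\nu'$ in the convex hull of the $\nu_j$, the property $\Theta$ is true at $(\bar Z,\bar Y,\bar X)(\nu')$. Hence $\psi$ holds at a world with measure $\nu'$ in some f.g. model. Make these worlds the successors of a fresh root with measure $\nu$. ∎

*Proof of hardness in Theorem 4.* Let $\Psi=\forall\bar y_1\exists\bar x_1\cdots\forall\bar y_d\exists\bar x_d\,\theta$ be obtained from Fact A. By continuity and compactness, $\Psi$ is false iff
$$\max_{\bar y_1}\min_{\bar x_1}\cdots\max_{\bar y_d}\min_{\bar x_d}(1-\theta)>0.$$
Equivalently, some $z>0$ satisfies $\exists\bar y_1\forall\bar x_1\cdots\exists\bar y_d\forall\bar x_d\,(z\to\neg\theta)$.

A condition is represented at depth $0$ by substituting the chosen formulas for its variables. So $d$ applications of Lemma 4 give $\psi\in\mathcal L_\bullet$ of depth $d$ representing this property of $z$ via $\mathsf{Pr}(p)$. Then $\Psi$ is true iff $\psi\models\neg\mathsf{Pr}(p)$, over either class of frames.

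For $\mathcal L_{\mathsf{add}}$, take a sentence from Fact A with $2d-1$ blocks. Apply Lemma 2 to its innermost block, and then apply Lemma 4 $d-1$ times. This gives an additive $\psi$ of depth $d$ such that the sentence is false iff $\psi\models0$. ∎

We turn to the upper bounds. Since finite models are unavailable, we describe the possible truth values directly.

Fix $\Xi=\Gamma\cup\{\chi\}$ of depth $d\ge1$, adding $\Box1$ to $\Gamma$ if necessary. Let $\mathsf{Pr}(\alpha_1),\dots,\mathsf{Pr}(\alpha_r)$ include all its probabilistic atoms. Write $\pi(\nu)\in[0,1]^r$ for their values under $\nu$. The map $\pi$ is affine, and its image $P$ is a polytope.

Let $B_j$ be the set of formulas $\Box_a\psi$ that occur in $\Xi$ inside exactly $j$ boxes, and let $B_{j,a}$ consist of those with index $a$. Write $b_j(w)\in[0,1]^{B_j}$ for their values at $w$, and put
$$T_j=\{b_j(w)\mid w\text{ is a world of an f.g. model}\}.$$
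Each $T_j$ is non-empty, and $T_d$ is a single point because $B_d=\varnothing$. For $\beta=\Box_a\psi\in B_j$, the connectives of $\psi$ determine a function $f_\beta$ such that
$$\mathcal I(\psi,v)=f_\beta(\pi(\mu_v),b_{j+1}(v)).$$

Given $x\in[0,1]^{B_j}$, call the index $a$ *active* if $x_\beta<1$ for some $\beta\in B_{j,a}$. Call a pair $(p,y)\in P\times T_{j+1}$ *$a$-admissible* if $f_\beta(p,y)\ge x_\beta$ for all $\beta\in B_{j,a}$.

**Lemma 5.** *Let $j<d$. Then $x\in T_j$ iff for each active $a$ there is a list $G_a$ of $(r+1)|B_j|$ points of $P$ such that:*

- *(C) every $p\in\operatorname{conv}G_a$ belongs to some $a$-admissible pair $(p,y)$;*
- *(A) for all $\gamma\in B_{j,a}$ and $\varepsilon>0$, some $a$-admissible $(p,y)$ has $p\in\operatorname{conv}G_a$ and $f_\gamma(p,y)<x_\gamma+\varepsilon$.*

*Proof.* Let $x=b_j(w)$ in an f.g. model, and let $a$ be active. Then $K=\pi(\mathcal C_a(w))$ is a non-empty polytope, and every $a$-successor of $w$ provides an $a$-admissible pair.

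For each $\gamma\in B_{j,a}$, choose a sequence of successors along which $f_\gamma$ tends to $x_\gamma$. By Carathéodory's theorem, each of the corresponding points of $K$ lies in the convex hull of at most $r+1$ vertices. Since $K$ has finitely many vertices, one such set works for infinitely many terms of the sequence. Let $G_a$ list these vertices for all $\gamma$, with repetitions if needed. Then (A) holds, and (C) follows from $\operatorname{conv}G_a\subseteq K$.

Conversely, take a fresh root $w$, with no $a$-successors for inactive $a$. For active $a$, choose a $\pi$-preimage of each point of $G_a$, and let $\mathcal D_a$ be the convex hull of these measures. Then $\pi(\mathcal D_a)=\operatorname{conv}G_a$.

For every $\nu\in\mathcal D_a$ and every $a$-admissible $(\pi(\nu),y)$, Convention 1 provides a world $v$ of an f.g. model with $\mu_v=\nu$ and $b_{j+1}(v)=y$. Make all these worlds $a$-successors of $w$. Condition (C) gives $\mathcal C_a(w)=\mathcal D_a$, so the model is f.g. Admissibility and (A) give $b_j(w)=x$. ∎

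**Lemma 6.** *If $\Xi\subseteq\mathcal L_\bullet$, then each $T_j$ is compact and contains $b_j(w)$ for every world $w$ of every credal model.*

*Proof.* We use downward induction on $j$, the case $j=d$ being trivial. Both claims follow if we show that $x\in T_j$ whenever $b_j(w_n)\to x$ for worlds $w_n$ of credal models. Note that all $f_\beta$ are continuous.

Let $a$ be active for $x$. For large $n$, the world $w_n$ has $a$-successors. For each $\gamma\in B_{j,a}$, choose one, $v_{n,\gamma}$, at which $f_\gamma$ is within $1/n$ of $\mathcal I(\gamma,w_n)$. By the induction hypothesis, we may pass to a subsequence along which
$$\big(\pi(\mu_{v_{n,\gamma}}),b_{j+1}(v_{n,\gamma})\big)\to(p_\gamma,y_\gamma)\in P\times T_{j+1}$$
for every $\gamma$. These limits are $a$-admissible and satisfy $f_\gamma(p_\gamma,y_\gamma)=x_\gamma$. So (A) holds if $G_a$ lists the points $p_\gamma$.

For (C), let $p=\sum_\gamma\lambda_\gamma p_\gamma$ be a convex combination. By convexity, $w_n$ has an $a$-successor $v_n$ with measure $\sum_\gamma\lambda_\gamma\mu_{v_{n,\gamma}}$. A subsequence of $b_{j+1}(v_n)$ converges to some $y\in T_{j+1}$, and $(p,y)$ is $a$-admissible by continuity. Lemma 5 now gives $x\in T_j$. ∎

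In the presence of $\to_\Pi$, infima need not be attained. At the innermost level, (A) would then cost an extra quantifier block. The next lemma avoids this cost. It concerns the adherence problem, which Bürgisser and Cucker [4] describe using an infinitesimal quantifier.

**Lemma 7.** *Given a quantifier-free formula $\sigma(z,p)$ over the real field with polynomials of degree at most $2$, one can compute in polynomial time an $\exists\forall$-formula in $(z,q)$ saying that $q$ belongs to the closure of $\{p\in\mathbb R^m\mid\sigma(z,p)\}$.*

*Proof.* We first record a growth estimate, in which $\kappa\ge1$ is an absolute integer constant.

(∗) Let $A\subseteq\mathbb R^2$ be defined with $m\ge1$ existential quantifiers by real polynomials of degree at most $D$, where $D\ge2$. Suppose that for all small $t>0$, the number $e(t)>0$ is a boundary point of $\{s\mid(t,s)\in A\}$. Then $e(t)>t^{D^{\kappa m}}$ for all small $t>0$.

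Indeed, quantifier elimination [1, Theorem 14.16] describes $A$ by finitely many non-zero polynomials in $(t,s)$ of degree at most $\Delta=D^{\kappa m}-1$. One of them vanishes at $(t,e(t))$. Regard them as polynomials in $s$. For small $t$, their coefficients are bounded, and those that are not identically zero have absolute value at least a constant times $t^\Delta$. Cauchy's bound for non-zero roots shows that $e(t)$ is at least a constant times $t^\Delta$, which gives (∗).

Let $P_1,\dots,P_k$ be the polynomials of $\sigma$. Closure commutes with finite unions, so we may existentially guess a sign vector $s\in\{-1,0,1\}^k$ that makes $\sigma$ true. Put
$$F=\sum_i(1-s_i^2)P_i^2,\qquad g_i=s_iP_i+1-s_i^2,\qquad h(p)=\|p-q\|^2.$$
We must express that $q$ lies in the closure of $C=\{p\mid F=0,\ g_1>0,\dots,g_k>0\}$.

Choose the least powers of two with $L>4^{\kappa m}$ and $N>(L+1)^{\kappa m}$. Both have polynomially many bits. On the open set $O=\{(t,p)\mid t>0,\ g_1(p)>0,\dots,g_k(p)>0\}$, consider the positive smooth function
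$$\Phi(t,p)=t+\frac{h(p)}t+\sum_i\frac{t^L}{g_i(p)}+\frac{F(p)}{t^N}.$$

Suppose that $q$ lies in the closure of $C$. Let $e(t)>0$ be the supremum of $\min(1,g_1(p),\dots,g_k(p))$ over all $p\in C$ with $h(p)\le t^2$. By (∗) with $D=4$, for small $t$ some such $p$ has all $g_i(p)>t^{L-1}$. Then $\Phi(t,p)\le(k+2)t$. Hence $\inf\Phi=0$.

Suppose instead that $q$ lies outside the closure, and choose $\rho>0$ with $h>\rho$ on $C$. For $t>0$, the function $F$ is positive on the compact set
$$K_t=\{p\mid h(p)\le\rho,\ g_i(p)\ge t^{L+1}\text{ for all }i\}.$$
Apply (∗) with $D=L+1$ to $e(t)=\min(\{1\}\cup F(K_t))$. It gives $F>t^{N-1}$ on $K_t$ for small $t$.

Fix $c>0$. If $\Phi(t,p)\le c$, then $t\le c$, $h(p)\le ct$ and $g_i(p)\ge t^L/c$. For sufficiently small $t$ this implies $p\in K_t$, and so $\Phi(t,p)>1/t>c$, a contradiction. Thus $t$ and all $g_i$ are bounded away from zero on $\{\Phi\le c\}$, and this set is compact. Consequently, either $O$ is empty or $\Phi$ attains a global minimum, necessarily at a critical point.

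A smooth semialgebraic function has finitely many critical values [3, Theorem 9.6.2], and those of $\Phi$ are positive. The two cases therefore show that $q$ lies in the closure of $C$ iff
$$\exists(t,p)\in O\ \forall(t',p')\in O\ \big(\nabla\Phi(t',p')=0\Rightarrow\Phi(t',p')>\Phi(t,p)\big).$$
The powers and quotients in $\Phi$ and $\nabla\Phi$ can be computed with polynomially many auxiliary variables, using repeated squaring. Their values are uniquely determined, so they can be quantified in the same block as the point at which they are evaluated. ∎

**Lemma 8.** *From $\Xi$ one can compute in polynomial time a prenex formula over the real field that defines $T_0$ and has $2d$ blocks, the first existential. If $\Xi$ is additive and has one propositional variable, one can also compute in polynomial time a definition of $T_0$ in $(\mathbb R,+,<,0,1)$.*

*Proof.* Membership in $P$ has a short existential definition. As in [7], guess $r+1$ Boolean valuations and their weights. A comparison involving $f_\beta$ can be written either existentially or universally, by introducing variables for the uniquely determined values of subformulas. The constraints on these variables have degree at most $2$.

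We build definitions $\tau_j$ of $T_j$ with $2(d-j)$ blocks, using Lemma 5. For $j=d-1$ there is no $y$, so (C) is universal. Given (C), condition (A) says that the infimum of each $f_\gamma$ on $\operatorname{conv}G_a$ is at most $x_\gamma$.

To express this, consider the tuples consisting of convex weights $\lambda$, the resulting point $G_a\lambda$, and the values of the subformulas used to compute $f_\gamma(G_a\lambda)$. They form a bounded set with a quantifier-free definition of degree at most $2$. The infimum is at most $x_\gamma$ iff the closure of this set has a point whose $f_\gamma$-coordinate is at most $x_\gamma$. By Lemma 7, this is an $\exists\forall$ statement. Thus $\tau_{d-1}$ has two blocks.

For $j<d-1$, number the indices $a$ with $B_{j,a}\neq\varnothing$ and the members of $B_j$ by distinct integers. For $x\in[0,1]^{B_j}$, put
$$\tau_j(x)=\exists(G_a)_a\,\Big(\bigwedge_aG_a\subseteq P\ \wedge\ \forall s,\lambda,\varepsilon\ \exists\lambda',y\ \big(\eta\wedge\tau_{j+1}(y)\big)\Big).$$
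Here $\eta$ is an existential formula imposing the following requirements for every active $a$.

- If $s$ is the number of $a$ and $\lambda$ is a vector of convex weights, then $f_\beta(G_a\lambda,y)\ge x_\beta$ for all $\beta\in B_{j,a}$.
- If $s$ is the number of $\gamma\in B_{j,a}$ and $\varepsilon>0$, then $\lambda'$ is a vector of convex weights, $f_\beta(G_a\lambda',y)\ge x_\beta$ for all $\beta\in B_{j,a}$, and $f_\gamma(G_a\lambda',y)<x_\gamma+\varepsilon$.

When neither case applies, any $y\in T_{j+1}$ will do. Hence $\tau_j$ expresses exactly (C) and (A). It contains $\tau_{j+1}$ once and positively, so each step adds polynomially many symbols and two blocks.

Finally, let $\Xi$ be additive with one variable. A measure is then a number $t\in[0,1]$, and $\pi$ is affine in $t$. Replace each list $G_a$ by the endpoints of an interval of such numbers, and replace convex weights by a point of that interval. Use the displayed recursion for all $j<d$, starting with a true formula $\tau_d$. No multiplication of variables remains, and rational constants have short definitions by repeated doubling. ∎

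*Proof of the upper bounds in Theorems 2–4.* The values of the members of $\Xi$ at $w$ are determined by $(\pi(\mu_w),b_0(w))$. By Convention 1, these pairs range over exactly $P\times T_0$ in f.g. models. If $\Xi\subseteq\mathcal L_\bullet$, Lemma 6 shows that they range over the same set in credal models.

Therefore $\Gamma\not\models\chi$ iff some point of $P\times T_0$ gives all members of $\Gamma$ the value $1$ and gives $\chi$ a smaller value. By Lemma 8, this is a polynomial-time computable sentence with $2d$ blocks, the first existential. This proves membership in $\mathsf Q\mathbb R$ and, for bounded depth, in $\Pi_{2d}\mathbb R$. In the additive one-variable case the sentence is linear, and Fact B applies. ∎

*End of the proof of Theorem 1.* Let $\phi\in\mathcal L_\bullet$, take $\Xi=\{\phi,\Box1\}$, and include $\mathsf{Pr}(p_1),\dots,\mathsf{Pr}(p_n)$ among the atoms. The spectrum of $\phi$ is a projection of the closed subset of $P\times T_0$ on which $\phi$ has value $1$. It is compact by Lemma 6. It is semialgebraic over $\mathbb Q$ by Lemma 8 and quantifier elimination. ∎

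**Remark 2.** The proof shows that credal and f.g. frames determine the same consequence relation on $\mathcal L_\bullet$. In particular, requiring credal sets to be closed makes no difference there.

For $\mathcal L$, the two classes differ. Let $\triangle\phi=\neg\phi\to_\Pi0$, which has value $1$ if $\phi$ holds and $0$ otherwise, and consider
$$\Box(U\bullet U\to V)\odot\Diamond\big(\triangle(V\leftrightarrow U\bullet U)\odot\neg\triangle\neg U\odot\neg U\big).$$
This formula says that the accessible values of $(U,V)$ lie on or above a parabola and include points $(t,t^2)$ with arbitrarily small $t>0$. The convex hull of measures with these marginals satisfies it. No finitely generated set does, because each such point is extreme.

## 6 Conclusion

Requiring convexity leaves lower and upper probabilities unchanged, but it gives Łukasiewicz modal probabilistic logic both multiplication and universal quantification over the reals. As a result, the additive logic of credal frames is polynomial-time equivalent to the theory of the real field.

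We have left two cases unresolved. For additive formulas of fixed depth, our bounds are one level of the real hierarchy apart. For the full language over all credal frames, the lower bounds of Theorems 2 and 4 remain valid, but we prove no upper bound. Remark 2 shows that such a bound must handle infinitely many extreme points. It would also be useful to extend the classification to several agents with $\mathsf{S5}$ relations, where each world's measure belongs to several credal sets at once.
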